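# The Optimal Complexity of Subspace Training for Spectrally Lipschitz Losses on Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace optimization (RSO) saves memory by training in a sequence of small subspaces. Its guarantee requires a smooth loss and weakens in proportion to the compression ratio. We show that neither restriction is needed for losses that are $G$-Lipschitz in the spectral norm of the layers. The goal is a Goldstein $(\delta,\epsilon)$-stationary point, with the radius $\delta$ measured in that norm.

Let $\bar m$ be the largest layer width, $\Delta\ge G\delta$ the initial gap, and $\sigma^2\ge G^2$ a bound on the second moment of the stochastic gradient. We give an RSO method with dense random subspaces of any dimension $p\gtrsim\sigma^2/\epsilon^2$. It reads $p$ numbers from each gradient, keeps $2p$ numbers of optimizer state, and takes
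$$
O\left(\frac{\Delta\sigma^2}{\delta\epsilon^3}\Big(1+\frac{\bar m\,G}{p\,\epsilon}\Big)\right)
$$
steps, up to a logarithmic term added to $\bar m$. Thus a subspace dimension linear in the width, rather than in the number of parameters, already gives the optimal full-gradient rate.

For sufficiently wide layers and $\epsilon\lesssim G^2\delta/\Delta$, we prove a matching lower bound. It holds for every randomized algorithm that reads $p$ adaptive linear measurements, or $p$ arbitrary bits, of each stochastic gradient, even with unlimited memory and exact loss values. In the same regime, methods that see only one-sided rank-$r$ projections of an $m\times n$ gradient need a number of steps at least proportional to $m/r$.

## 1 Introduction

Gradients and optimizer states are as large as the model that they train. Subspace methods shrink them by working with a few linear measurements of each gradient. The central question is how few measurements suffice before training slows down.

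**Subspace training.** Chen et al. (2025) introduced the RSO framework. It repeatedly draws a random matrix $P$, approximately solves a subproblem in $B$ for the loss $f(W+PB)$, and merges $PB$ into the weights. On an $m\times n$ layer their $P$ is $m\times r$. Their bound for $L$-smooth losses is the usual one with $L$ replaced by $(m/r)L$.

**Limitations in existing analyses.**

- **L1. The guarantee charges the whole compression ratio.** A hundredfold saving in state costs a hundredfold increase in the bound. This does not tell us whether the layered structure of a network permits compression without a slowdown, or which subspaces would achieve it.

- **L2. The guarantee needs smoothness.** ReLU losses are not smooth. At a kink, the descent directions may form a narrow cone that a random subspace almost always misses, so even an exact subproblem solver can stall. The optimal nonsmooth method of Cutkosky et al. (2023) keeps a full-size momentum buffer.

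**Main results and contributions.** We study losses that are Lipschitz in the layerwise spectral norm, and we measure the stationarity radius in the same norm. Write $T_0=\Delta\sigma^2/(\delta\epsilon^3)$ for the optimal full-gradient complexity.

- **C1. A subspace method that needs no smoothness.** We use dense Gaussian subspaces and a new inner solver. For $p\gtrsim\sigma^2/\epsilon^2$ the complexity is $O\big(T_0(1+\omega^2G/(p\epsilon))\big)$, where $\omega^2$ is of the order of the width plus a logarithm (Theorem 5.5). There is no slowdown once $p\gtrsim\omega^2G/\epsilon$. For square layers and fixed problem constants, this is $O(\sqrt d)$ for a model with $d$ parameters.

- **C2. A matching lower bound.** For wide layers and $\epsilon\lesssim G^2\delta/\Delta$, no algorithm that reads $p$ linear measurements or $p$ bits of each gradient improves on this rate by more than a constant (Theorem 5.6 and Corollary 5.7). The critical dimension is therefore of order $\bar mG/\epsilon$. Below it, the dependence on accuracy changes from $\epsilon^{-3}$ to $\epsilon^{-4}$.

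- **C3. A separation between subspace families.** In the same regime, one-sided rank-$r$ projections cost at least order $(m/r)\,\Delta G/(\delta\epsilon^2)$ steps, however they are chosen from past information. On square layers, dense subspaces of the same dimension have a complexity that does not grow with the width.

## 2 Related Works

**Low-rank subspace methods.** GaLore (Zhao et al., 2024), its randomized variant (He et al., 2024) and RSO keep optimizer states for a one-sided projection of each gradient matrix. Jin et al. (2026) survey this family. The analyses of He et al. and Chen et al. assume smoothness and depend on $m/r$.

**Dense random subspaces.** Li et al. (2018) and Aghajanyan et al. (2021) observed that networks can be trained in small dense random subspaces. Gressmann et al. (2020) redraw the subspace during training. Larsen et al. (2022) and Cheng et al. (2026) study when one fixed random subspace meets a region of low loss. For smooth losses, Malladi et al. (2023) and Yue et al. (2023) replace the dimension by an effective rank of the Hessian. We make no curvature assumption.

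**Nonsmooth nonconvex optimization.** Zhang et al. (2020) began the complexity theory of Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate $T_0$, and Kornowski (2026) proved a matching lower bound for exact gradients. Kornowski and Shamir (2024) showed that function values suffice at an extra factor $d$; see H. Zhang et al. (2026) for lower bounds. These works use the Euclidean radius. Our inner solver adapts the exponentially distributed step of Zhang and Cutkosky (2024). Using each block of a sketch only once comes from robust streaming (Ben-Eliezer et al., 2020).

**Lower bound techniques.** Chains of hidden directions are used by Carmon et al. (2020) and Arjevani et al. (2023). Our bound on the cost of one direction combines a van Trees argument (Gill and Levit, 1995) with the Fisher information estimate of Barnes et al. (2020). The new difficulty is to keep a long chain of high-rank directions Lipschitz in the spectral norm.

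## 3 Preliminaries

### 3.1 The Training Problem

We minimize $f(\boldsymbol W)$ over $\boldsymbol W=\{W_\ell\}_{\ell=1}^{\mathcal L}$, where $W_\ell\in\mathbb R^{m_\ell\times n_\ell}$. We identify $\boldsymbol W$ with a vector in $\mathbb R^d$ and write $\|\cdot\|$ for the Euclidean (Frobenius) norm. Define
$$
\|\boldsymbol W\|_{\rm sp}=\max_\ell\|W_\ell\|_2,\qquad \bar m=\max_\ell\max\{m_\ell,n_\ell\}.
$$
Note that $\|\cdot\|_{\rm sp}\le\|\cdot\|$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2 Algorithms with Compressed Gradients

A **$p$-measurement algorithm** proceeds in rounds. In each round it uses its earlier answers and its own randomness to choose a point $\boldsymbol W$ and a map $\Phi$. The map is either linear from $\mathbb R^d$ to $\mathbb R^p$, or any measurable map from $\mathbb R^d$ to $\{0,1\}^p$. The algorithm receives $f(\boldsymbol W)$ and $\Phi(g)$, where $g$ is a fresh stochastic gradient at $\boldsymbol W$.

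Memory, computation and the norm of the query are unrestricted. The output counts as the last query. The unmeasured part of $g$ is lost, so a method with a full-size error-feedback buffer counts as a full-gradient method.

## 4 Randomized Subspace Optimization with Single-Use Blocks

### 4.1 Algorithm Framework

Each subspace is the range of $P=[P_1,\dots,P_H]$, with blocks $P_t\in\mathbb R^{d\times b}$. The inner solver accumulates momentum in all blocks. At step $t$ it moves only in block $t$, and it never moves in that block again.

**Algorithm 1.** The input is $\boldsymbol W^0$, integers $K,H$ and $b\ge3$, and parameters $\eta,\tau>0$. Put $\beta=1-1/H$. For $k=0,\dots,K-1$:

1. Draw $P=[P_1,\dots,P_H]$ with independent $\mathcal N(0,\tfrac12)$ entries. Set $B=\mu=0\in\mathbb R^{bH}$, with blocks $B_t,\mu_t\in\mathbb R^b$.
2. For $t=1,\dots,H$:
   - Draw $\zeta_t\sim\mathcal N(0,I_d)$, and let $g_t$ be a stochastic gradient at $\boldsymbol W^k+PB+\tau\zeta_t$.
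   - Set $\mu\leftarrow\beta\mu+P^\top g_t$.
   - Draw $\theta_t\sim\mathrm{Beta}(1,\tfrac b2-1)$, and set $B_t\leftarrow-\eta\theta_t\mu_t$.
3. Set $\boldsymbol W^{k+1}=\boldsymbol W^k+PB$.

Output $\boldsymbol W^k$ for an index $k$ drawn uniformly from $\{0,\dots,K-1\}$.

Block $P_t$ does not influence the trajectory before step $t$. The step is therefore a move along the full momentum, which is never stored, plus fresh Gaussian error. The Beta factor makes the length of the move exactly exponential, which replaces the smooth descent lemma by an identity. The weight noise $\tau\zeta_t$ makes the cost of the error second order.

### 4.2 Memory Efficiency

**Memory for optimizer states.** The method stores $B$ and $\mu$, which have at most $2p$ entries when $bH\le p$. As usual for random-projection methods, $P$ and $\zeta_t$ are regenerated from seeds. The output index can be drawn in advance.

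**Memory for gradients.** Each layer's gradient can be multiplied by the corresponding rows of $P$ and then discarded. This costs $O(dp)$ operations per step, the same order as processing $p$ more tokens.

**Memory for activations.** The analysis needs only an unbiased gradient, so the inputs of linear layers can also be compressed. For a batch of $s$ tokens, the gradient of layer $\ell$ is $\frac1s\sum_{i=1}^s y_{\ell,i}h_{\ell,i}^\top$. Here $y_{\ell,i}$ is the input and $h_{\ell,i}$ is the backpropagated error. Suppose that, at all weights and for every token,
$$
\sum_\ell\|y_{\ell,i}\|\,\|h_{\ell,i}\|\le G. \tag{1}
$$

Following the per-example sampling of Oktay et al. (2021), draw independent $U_{\ell,i}\in\mathbb R^{m_\ell\times r}$ with $U_{\ell,i}^\top U_{\ell,i}=(m_\ell/r)I$ and $\mathbb E\,U_{\ell,i}U_{\ell,i}^\top=I$. Store $U_{\ell,i}^\top y_{\ell,i}$, and use $U_{\ell,i}U_{\ell,i}^\top y_{\ell,i}$ in the weight gradient. The resulting errors are independent and centered, so
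$$
\mathbb E\|g\|^2\le G^2+\frac{\bar m}{rs^2}\sum_{i,\ell}\|y_{\ell,i}\|^2\|h_{\ell,i}\|^2\le G^2\Big(1+\frac{\bar m}{rs}\Big).
$$
Hence $r\ge\bar m/s$ numbers per token and layer suffice for $\sigma^2=2G^2$. As in the original RSO, the activations needed by nonlinear operations are kept in full.

### 4.3 Communication Efficiency

The measurement $P^\top g_t$ is linear. Workers that share seeds therefore average at most $p$ numbers per step.

## 5 Convergence Analysis

**Definition 5.1.** A point $\boldsymbol W$ is *$(\delta,\epsilon)$-stationary* if the closed convex hull of
$$
\{\nabla f(\boldsymbol W'):\ \|\boldsymbol W'-\boldsymbol W\|_{\rm sp}<\delta,\ f\text{ is differentiable at }\boldsymbol W'\}
$$
contains an element of Euclidean norm at most $\epsilon$.

**Assumption 5.2.** For all $\boldsymbol W,\boldsymbol W'$ we have $|f(\boldsymbol W)-f(\boldsymbol W')|\le G\|\boldsymbol W-\boldsymbol W'\|_{\rm sp}$. Also $f(\boldsymbol W^0)-\inf f\le\Delta$.

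**Assumption 5.3.** Each oracle call uses fresh randomness. At almost every $\boldsymbol W$, its output satisfies $\mathbb Eg=\nabla f(\boldsymbol W)$ and $\mathbb E\|g\|^2\le\sigma^2$.

Throughout we take $\epsilon\le G\le\sigma$ and $G\delta\le\Delta$.

**Remark 5.4.** A rank-one matrix has equal Frobenius and nuclear norms. So condition (1), the usual way to bound a network's Euclidean Lipschitz constant, gives the spectral Lipschitz bound with the same $G$. See Bernstein and Newhouse (2024) for the role of this geometry in training. A global bound is an idealization, and $G$ may depend on the depth.

The spectral ball contains the Euclidean ball, so Definition 5.1 is weaker than its Euclidean version. It says that a mixture of gradients is small after changing each layer by at most $\delta$ as a linear map.

Define
$$
\omega=2\sqrt{\bar m}+\sqrt{2\log\mathcal L}+\sqrt{2\log(4G/\epsilon)},\qquad H=\lceil10^4\sigma^2/\epsilon^2\rceil .
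$$

**Theorem 5.5 (Upper bound).** Let Assumptions 5.2 and 5.3 hold, and let $p\ge3H$. Run Algorithm 1 with
$$
b=\Big\lfloor\frac pH\Big\rfloor,\quad \tau=\frac{\delta}{2\omega},\quad \eta=\min\Big\{\frac{\delta}{10^3H^{3/2}\sigma},\ \frac{b\,\delta}{4HG\omega^2}\Big\},\quad K=\Big\lceil\frac{2\Delta}{\eta H\sigma^2}\Big\rceil .
$$
Its output is $(\delta,\epsilon)$-stationary with probability at least $3/4$. The number of gradient calls is
$$
KH=O\left(\frac{\Delta\sigma^2}{\delta\epsilon^3}\Big(1+\frac{\omega^2G}{p\,\epsilon}\Big)\right).
$$

**Theorem 5.6 (Lower bound).** There is an absolute constant $c>0$ with the following property. Suppose that $\epsilon\le cG^2\delta/\Delta$, and that the model has an $m\times n$ layer with $m,n\ge G^2/\epsilon^2$. For every randomized algorithm in one of the classes below, there is an instance satisfying Assumptions 5.2 and 5.3 on which, with probability at least $9/10$, none of the first $T$ queries is $(\delta,\epsilon)$-stationary.

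1. For $p$-measurement algorithms,
$$
T=c\,\frac{\Delta G\,m}{\delta\epsilon^2}\min\Big\{1,\frac{\sigma^2}{p\,\epsilon^2}\Big\}.
$$
2. For algorithms that see loss values and full stochastic gradients, $T=c\,\Delta\sigma^2/(\delta\epsilon^3)$, provided that $m\ge\Delta\sigma^2/(\delta\epsilon^3)$.
3. For algorithms that see loss values and, of this layer's gradient $g_\ell$, only $P^\top g_\ell$, where $P\in\mathbb R^{m\times r}$ with $r\le m$ is chosen before each call,
$$
T=c\,\frac mr\cdot\frac{\Delta G}{\delta\epsilon^2}.
$$

The proofs are in Appendices A and B. By transposing the layer, $m$ may be taken to be its longer side in parts 1 and 2. Combining the theorems gives the following.

**Corollary 5.7 (Optimal complexity).** Suppose that $\epsilon\le cG^2\delta/\Delta$, $p\ge3H$ and $\bar m\ge\max\{T_0,\log\mathcal L\}$. Suppose also that a layer attaining $\bar m$ has both sides at least $G^2/\epsilon^2$. Then the minimax number of rounds that a $p$-measurement algorithm needs for success probability $3/4$ is
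$$
\Theta\left(\frac{\Delta\sigma^2}{\delta\epsilon^3}\Big(1+\frac{\bar m\,G}{p\,\epsilon}\Big)\right),
$$
and Algorithm 1 attains it. If $p\le\bar mG/\epsilon$, the condition $\bar m\ge T_0$ can be dropped.

| Method | Numbers read per step | State | Steps |
|---|---|---|---|
| Cutkosky et al. (2023) | $d$ | $O(d)$ | $O(T_0)$ |
| The same, with an unbiased random sketch | $p$ | $O(d)$ | $O(T_0\,d/p)$ |
| Algorithm 1 | $p$ | $2p$ | $O\big(T_0(1+\omega^2G/(p\epsilon))\big)$ |
| Any $p$-measurement algorithm | $p$ | any | $\Omega\big(T_0(1+\bar mG/(p\epsilon))\big)$ |

*Table 1. The first two rows also hold in the Euclidean geometry. The last two use the hypotheses of Theorem 5.5 and Corollary 5.7.*

**Small state has no further cost.** The lower bound allows unlimited memory. In the regime of Corollary 5.7, once each gradient is compressed to $p$ numbers, more than $O(p)$ numbers of state cannot improve the rate.

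**The choice of subspace matters.** On an $m\times m$ layer, a rank-$r$ subspace has dimension $p=rm$. With that budget, and $m$ large, Algorithm 1 takes $O\big(T_0(1+G/(r\epsilon))\big)$ steps. This does not grow with $m$, whereas part 3 of Theorem 5.6 grows linearly in $m$.

## 6 Conclusion

For spectrally Lipschitz losses on wide layers, in the accuracy range of Corollary 5.7, the complexity of subspace training is now known up to constants. The width sets the required subspace dimension, and RSO with dense subspaces and single-use blocks is optimal.

The results are worst-case statements with unoptimized constants, and we report no experiments. Two questions remain open. The first is whether fast structured matrices can replace the Gaussian $P$ and reduce the $O(dp)$ cost per step. The second is the optimal rate for $p\ll\sigma^2/\epsilon^2$.

## Appendix A. Convergence Analysis

Let $\zeta\sim\mathcal N(0,I_d)$ and $F(\boldsymbol W)=\mathbb Ef(\boldsymbol W+\tau\zeta)$. The function $F$ is smooth, with bounded gradient and Hessian.

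A standard Gaussian $m\times n$ matrix has expected spectral norm at most $\sqrt m+\sqrt n$. Gaussian concentration then gives $\mathbb E\|\zeta\|_{\rm sp}\le2\sqrt{\bar m}+\sqrt{2\log\mathcal L}$, and hence
$$
\mathbb E\|\zeta\|_{\rm sp}\le\omega,\qquad \Pr(\|\zeta\|_{\rm sp}\ge\omega)\le\frac{\epsilon}{4G}. \tag{2}
$$

**Lemma A.1 (Smoothing).**

(a) $F(\boldsymbol W^0)-\inf F\le2\Delta$.

(b) For every orthogonal projection $\Pi$, we have $\operatorname{tr}(\Pi\nabla^2F)\le G\omega/\tau$ everywhere.

(c) If $\boldsymbol W$ is not $(\delta,\epsilon)$-stationary, there is a unit vector $e$ such that $\langle\nabla F(Y),e\rangle\ge\epsilon/2$ whenever $\|Y-\boldsymbol W\|_{\rm sp}\le\delta/2$.

*Proof.* (a) We have $F\le f+G\tau\omega=f+G\delta/2$ and $\inf F\ge\inf f$.

(b) Gaussian integration by parts gives
$$
\operatorname{tr}(\Pi\nabla^2F(Y))=\tau^{-1}\mathbb E\langle\nabla f(Y+\tau\zeta),\Pi\zeta\rangle\le\tau^{-1}G\,\mathbb E\|\Pi\zeta\|_{\rm sp}.
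$$
Since $\Pi\zeta=\mathbb E[\zeta\mid\Pi\zeta]$, Jensen's inequality bounds the last expectation by $\omega$.

(c) By separation, some unit vector $e$ satisfies $\langle\nabla f,e\rangle\ge\epsilon$ almost everywhere on the spectral $\delta$-ball. By (2), $Y+\tau\zeta$ leaves that ball with probability at most $\epsilon/(4G)$. Since $\|\nabla f\|\le G$, we get $\langle\nabla F(Y),e\rangle\ge\epsilon-(G+\epsilon)\epsilon/(4G)\ge\epsilon/2$. ∎

**Lemma A.2 (One block).** Fix $Y,M\in\mathbb R^d$ with $M\ne0$, and put $u=M/\|M\|$. Let $P\in\mathbb R^{d\times b}$ have independent $\mathcal N(0,\frac12)$ entries, and let $\theta\sim\mathrm{Beta}(1,\frac b2-1)$ be independent of $P$. Then $Y^+=Y-\eta\theta PP^\top M$ can be written as
$$
Y^+=Y-\eta\lambda M+\sqrt\nu\,(\xi-\langle\xi,u\rangle u), \tag{3}
$$
where $\lambda\sim\mathrm{Exp}(1)$, $\mathbb E\nu\le2\eta^2\|M\|^2/b$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $(\lambda,\nu)$. Moreover,
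$$
\mathbb EF(Y^+)-F(Y)\le-\eta\,\mathbb E\langle\nabla F(Y^+),M\rangle+\frac{\eta^2G\omega}{b\tau}\|M\|^2. \tag{4}
$$

*Proof.* Put $\Pi=I-uu^\top$ and $\Gamma_0=\|P^\top u\|^2\sim\mathrm{Gamma}(b/2,1)$. Since $\Pi P$ is independent of $P^\top u$, we can write
$$
PP^\top u=\Gamma_0u+\sqrt{\Gamma_0/2}\;\Pi\xi,
$$
with $\xi$ standard Gaussian and independent of $(\Gamma_0,\theta)$. By the beta–gamma identity, $\lambda=\theta\Gamma_0$ is $\mathrm{Exp}(1)$ and is independent of $\Gamma=(1-\theta)\Gamma_0$. This proves (3), with
$$
\nu=\tfrac12\eta^2\|M\|^2\theta^2\Gamma_0=\frac{\eta^2\|M\|^2\lambda^2}{2(\lambda+\Gamma)},\qquad \mathbb E\nu=\frac{2\eta^2\|M\|^2}{b+2}.
$$

Condition on $\Gamma$. Then $\nu=\nu(\lambda)$ is increasing, has bounded derivative, and vanishes at $0$. Let $\psi(\lambda)=\mathbb E_\xi F(Y^+)$. The heat equation and Lemma A.1(b) give
$$
\psi'(\lambda)=-\eta\,\mathbb E_\xi\langle\nabla F(Y^+),M\rangle+\tfrac12\nu'(\lambda)\,\mathbb E_\xi\operatorname{tr}(\Pi\nabla^2F(Y^+))
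\le-\eta\,\mathbb E_\xi\langle\nabla F(Y^+),M\rangle+\frac{G\omega}{2\tau}\nu'(\lambda).
$$
Integration by parts against the exponential density gives $\mathbb E\psi(\lambda)-\psi(0)=\mathbb E\psi'(\lambda)$ and $\mathbb E\nu'(\lambda)=\mathbb E\nu(\lambda)$. Averaging over $\Gamma$ proves (4). ∎

For $M=0$, (3) and (4) hold trivially, with $\nu=0$ and any unit vector $u$.

**Lemma A.3 (One subproblem).** Conditionally on $\boldsymbol W^k$, we always have
$$
\mathbb EF(\boldsymbol W^{k+1})-F(\boldsymbol W^k)\le\eta H\sigma^2.
$$
If $\boldsymbol W^k$ is not $(\delta,\epsilon)$-stationary, the right side can be replaced by $-7\eta H\sigma^2$.

*Proof.* Put $Y_0=\boldsymbol W^k$ and $M_0=0$, and define
$$
M_t=\beta M_{t-1}+g_t,\qquad Y_t=Y_{t-1}-\eta\theta_tP_tP_t^\top M_t .
$$
After step $t$ the algorithm holds $\mu=P^\top M_t$, and $\boldsymbol W^k+PB=Y_t$. The gradient $g_t$ has conditional mean $\nabla F(Y_{t-1})$. The history through $g_t$ involves only the blocks $P_1,\dots,P_{t-1}$. So $(P_t,\theta_t)$ is independent of that history, and Lemma A.2 applies at every step.

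For the analysis only, draw one more gradient $g_{H+1}$ at $Y_H+\tau\zeta_{H+1}$. Let $Q=\sum_{t=1}^H\mathbb E\|M_t\|^2$.

*Step 1: large momentum gives descent.* Sum the expansions of $\|\beta M_t+g_{t+1}\|^2$ over $t=0,\dots,H$. This gives
$$
2\beta\sum_{t=1}^H\mathbb E\langle g_{t+1},M_t\rangle\ge(1-\beta^2)Q-(H+1)\sigma^2.
$$
Hence $\sum_t\mathbb E\langle\nabla F(Y_t),M_t\rangle\ge Q/H-H\sigma^2$. Our parameters satisfy $\eta G\omega/(b\tau)\le1/(2H)$, so summing (4) yields
$$
\mathbb EF(Y_H)-F(Y_0)\le-\eta\Big(\frac Q{2H}-H\sigma^2\Big).
$$
This proves the first claim. For the second it suffices to show $Q\ge16H^2\sigma^2$. Suppose instead that $Q<16H^2\sigma^2$.

*Step 2: small momentum keeps the path local.* By (3), $Y_t-Y_0=A_t+S_t$, where
$$
A_t=-\sum_{j\le t}\big(\eta\lambda_jM_j+\sqrt{\nu_j}\langle\xi_j,u_j\rangle u_j\big),\qquad S_t=\sum_{j\le t}\sqrt{\nu_j}\,\xi_j .
$$
First,
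$$
\mathbb E\max_t\|A_t\|\le2\eta\sum_j\mathbb E\|M_j\|\le2\eta\sqrt{HQ}\le0.008\,\delta.
$$
So $\max_t\|A_t\|>\delta/4$ has probability at most $0.032$.

Next, using each of the two bounds on $\eta$ once,
$$
\mathbb E\sum_j\nu_j\le\frac{32\eta^2H^2\sigma^2}{b}\le\frac{8\sigma}{10^3\sqrt H\,G}\cdot\frac{\delta^2}{\omega^2}\le8\cdot10^{-5}\,\frac{\delta^2}{\omega^2}.
$$
Put $V=10^{-3}\delta^2/\omega^2$. Then $\sum_j\nu_j>V$ has probability at most $0.08$.

Stop $S_t$ just before its accumulated variance would exceed $V$, or at time $H$. Then append one Gaussian increment that brings the total variance to $V$. Each variance is determined before its Gaussian vector is drawn, so the final vector has law $\mathcal N(0,VI)$. The spectral norm of this martingale is a submartingale. By Doob's inequality and (2), it ever exceeds $\delta/4$ with probability at most $4\omega\sqrt V/\delta<0.13$.

Thus the event $\mathcal E=\{\max_t\|Y_t-Y_0\|_{\rm sp}\le\delta/2\}$ has probability at least $1/2$.

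*Step 3: a local path has large momentum.* Take $e$ from Lemma A.1(c), and let
$$
\chi_t=\sum_{j\le t}\beta^{t-j}\langle g_j-\nabla F(Y_{j-1}),e\rangle.
$$
Its summands are martingale differences, so $\mathbb E\chi_t^2\le H\sigma^2$. Since $\beta^{H-1}\ge1/3$, on $\mathcal E$ we have $\|M_t\|+|\chi_t|\ge\epsilon t/6$. Squaring, taking expectations and summing over $t$ gives
$$
\frac{\epsilon^2H^3}{216}\le2Q+2H^2\sigma^2<34H^2\sigma^2 .
$$
This forces $H<7344\,\sigma^2/\epsilon^2$, which contradicts the definition of $H$. ∎

**Proof of Theorem 5.5.** Let $\pi$ be the probability that the output is not stationary. Summing Lemma A.3 over $k$ and using Lemma A.1(a) gives
$$
K\eta H\sigma^2(8\pi-1)\le2\Delta.
$$
By the choice of $K$, we get $\pi\le1/4$. Since $b\ge p/(2H)$,
$$
KH\le H+\frac{2\Delta}{\eta\sigma^2}\lesssim H+\frac{\Delta H^{3/2}}{\delta\sigma}+\frac{\Delta H^2G\omega^2}{\delta\sigma^2p}.
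$$
Substituting $H\asymp\sigma^2/\epsilon^2$ and using $\Delta\ge\epsilon\delta$ completes the proof. ∎

## Appendix B. Lower Bound Analysis

We translate so that $\boldsymbol W^0=0$. The hard losses depend only on the given $m\times n$ layer, and have the form
$$
f(\boldsymbol W)=\gamma R\,h(\boldsymbol W/R),\qquad\gamma=200\epsilon.
$$
Queries are described in the rescaled variable $\boldsymbol W/R$. Put $\kappa=1/2000$. The hypotheses imply $\epsilon\le cG$, so $G/\epsilon$ exceeds any absolute constant that we need.

The oracle returns $\gamma\nabla h$ plus Gaussian noise. At kinks it applies the chain rule with fixed tie-breaking, which agrees with the true gradient almost everywhere. Both instances will be $G/2$-Lipschitz and have noise of second moment $\sigma^2/2$. They therefore satisfy Assumption 5.3.

We use the following test. Suppose that $\|E\|\le3$ and that $\langle\nabla h,E\rangle\ge1/44$ almost everywhere on the rescaled $\delta$-ball around a point. Then $h$ grows at this rate along every segment in direction $E$ in that ball, so the inequality holds at all its points of differentiability. Since $\gamma/132>\epsilon$, the point is not $(\delta,\epsilon)$-stationary.

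### B.1 One Hidden Direction

For $Z,X\in\mathbb R^D$ define
$$
c_Z(X)=\operatorname{clip}_{[-2,1]}\langle Z,X\rangle,\qquad \varphi_Z(X)=\tfrac12\|X\|-c_Z(X),\qquad \chi_Z=\operatorname{clip}_{[0,1]}(-10\varphi_Z-1).
$$
We say that $X$ **hits** $Z$ if $\langle Z,X\rangle>\frac12\|X\|$. If $X$ does not hit $Z$, then $\varphi_Z(X)\ge0$, and the gate $\chi_Z$ vanishes near $X$.

**Lemma B.1.** Let $0.9\le\|Z\|\le1.1$, and fix $X_0$.

(a) If $\varphi_Z(X_0)<-1/4$, then $\chi_Z=1$ within distance $\kappa$ of $X_0$.

(b) Otherwise, some unit vector $e$ satisfies $\langle\nabla\varphi_Z,e\rangle\ge1/44$ almost everywhere within distance $\kappa$ of $X_0$.

*Proof.* The function $\varphi=\varphi_Z$ is $1.6$-Lipschitz, which gives (a).

For (b), let $X^*=Z/\|Z\|^2$. Then $\|X^*\|\le10/9$ and $\varphi(X^*)\le-4/9$. Every $X$ within distance $\kappa$ of $X_0$ has $\varphi(X)\ge-1/3$. Put $J=\langle\nabla\varphi(X),X-X^*\rangle$. There are two cases, up to a null set.

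- If $\langle Z,X\rangle>-2$, then $\varphi$ agrees near $X$ and at $X^*$ with the convex function $\frac12\|\cdot\|-\min\{\langle Z,\cdot\rangle,1\}$. So $J\ge\varphi(X)-\varphi(X^*)$. This is at least $1/9$, and at least $\frac12(\|X\|-\|X^*\|)$.
- If $\langle Z,X\rangle<-2$, then $\|X\|\ge2/1.1$ and $J\ge\frac12(\|X\|-\|X^*\|)\ge1/9$.

In both cases,
$$
J\ge\max\Big\{\frac19,\ \frac12\|X-X^*\|-\frac{10}9\Big\}\ge\frac{\|X-X^*\|}{22}.
$$
Let $e$ be the direction of $X_0-X^*$. The Lipschitz bound gives $\|X_0-X^*\|\ge1/11$, so $e$ is within $22\kappa$ of the direction of $X-X^*$. Therefore $\langle\nabla\varphi(X),e\rangle\ge1/22-1.6\cdot22\kappa\ge1/44$. ∎

**Lemma B.2 (Cost of one direction).** Let $Z\sim\mathcal N(0,I_D/D)$. In each round, a randomized player chooses $X$ and learns $\langle Z,X\rangle$. The player then chooses $\alpha\in[-1,1]$ and a map $\Phi$, and learns
$$
\Phi\big(\alpha\gamma Z+\sigma\xi/\sqrt{2D}\big),
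$$
where $\xi\sim\mathcal N(0,I_D)$ is fresh. The map is linear of rank at most $p$, or takes at most $2^p$ values. Put
$$
t_*=\Big\lfloor\frac{10^{-6}D}{1+\min\{p,D\}\,\gamma^2/\sigma^2}\Big\rfloor. \tag{5}
$$
Then the probability of hitting $Z$ within $t_*$ rounds is at most $0.01$.

*Proof.* Fix the player's randomness and write $z=\sqrt D\,Z$. Let $\pi_t(z)$ be the likelihood of the $t$-th message given $z$ and everything revealed before it, and let $\pi=\prod_t\pi_t$. Derivatives in $z$ are taken with the transcript held fixed.

Differentiating the Gaussian density gives
$$
\nabla\log\pi_t(z)=\frac{\sqrt2\,\alpha\gamma}{\sigma}\,\mathbb E[\xi\mid z,\ \text{past},\ t\text{-th message}].
$$
The conditional expectation has second moment at most $D$. For a linear map it has second moment at most $p$. Conditioning a standard Gaussian on an event of probability $a$ moves its mean by at most $\sqrt{2\log(1/a)}$, so for a map with $2^p$ values the second moment is at most $2p$. Given $z$, these scores are martingale differences. Hence
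$$
\mathcal I:=\mathbb E\|\nabla\log\pi(z)\|^2\le4t_*\min\{p,D\}\,\gamma^2/\sigma^2\le4\cdot10^{-6}D.
$$

Given the transcript, $z$ lies in an affine subspace of dimension at least $D-t_*$. By Bayes' rule, its density there is proportional to $e^{-\|z\|^2/2}\pi(z)$. Let $\hat z$ be the posterior mean. Integration by parts on this affine subspace gives
$$
\mathbb E\langle z-\hat z,\ z-\nabla\log\pi(z)\rangle\ge D-t_*.
$$
Also $\mathbb E\langle z-\hat z,z\rangle=\mathbb E\|z-\hat z\|^2=D-\mathbb E\|\hat z\|^2$. By Cauchy–Schwarz,
$$
\mathbb E\|\hat z\|^2\le t_*+\sqrt{D\mathcal I}\le0.0021\,D.
$$

Let $u$ be the direction of the first query that hits $Z$, and let $u=0$ if there is none. The transcript determines $u$. If $a$ is the probability of a hit, then
$$
\frac a2\le\mathbb E\langle Z,u\rangle=\frac{\mathbb E\langle\hat z,u\rangle}{\sqrt D}\le\sqrt{0.0021\,a}.
$$
Thus $a\le0.01$. ∎

### B.2 The High-Rank Instance

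This instance is used for parts 1 and 3. A gradient of Frobenius norm of order $\epsilon$ can have rank of order $G^2/\epsilon^2$ without violating Assumption 5.2, and such a direction is expensive to learn. Adding many of them would break the Lipschitz bound. We therefore take a minimum over stages, and use steep rank-one penalties to select the active stage.

Set
$$
q=\Big\lfloor\Big(\frac{\kappa G}{14\gamma}\Big)^2\Big\rfloor,\quad R=\frac{\delta\sqrt q}{\kappa},\quad N=\Big\lfloor\frac{\Delta}{14\gamma R}\Big\rfloor,\quad \Lambda=200N,\quad D=mq.
$$
Then $q\asymp G^2/\epsilon^2$ and $1\le N\asymp\Delta/(G\delta)$. The condition $\epsilon\le cG^2\delta/\Delta$ gives $\Lambda\le\sqrt q$, and therefore $q+N\le G^2/\epsilon^2\le n$.

Let $X\in\mathbb R^D$ be the first $q$ columns of the layer, and let $v_1,\dots,v_N\in\mathbb R^m$ be the next $N$ columns. Draw independent $Z_i\sim\mathcal N(0,I_D/D)$ and uniform unit vectors $a_i\in\mathbb R^m$. Put $\rho_i=\|v_i-a_i\|$ and $\rho_0=0$. A query **hits** $a_i$ if $\rho_i<1/2$. The hidden vectors are ordered as $Z_1,a_1,\dots,Z_N,a_N$.

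Define
$$
\mathcal C_i=\varphi_{Z_i}(X)-\chi_{Z_i}(X)(4-\rho_i)_+-9i\quad(i\le N),\qquad \mathcal C_{N+1}=\tfrac12\|X\|-9(N+1),
$$
$$
h=\min_{1\le i\le N+1}\Big[\mathcal C_i+\Lambda\big(\rho_{i-1}-\tfrac14\big)_+\Big]+\Lambda\max_j(\|v_j\|-2)_+ .
$$
A stage is *active* if it attains the minimum. The oracle adds noise $\mathcal N(0,\frac{\sigma^2}{2D}I_D)$ to the $X$ block.

We have $\mathcal C_i-\frac12\|X\|+9i\in[-5,2]$ for all $i$. Consequently,
$$
\mathcal C_1-7-9N\le\mathcal C_j\le\mathcal C_i-2\qquad(i<j). \tag{6}
$$
If $a_{i-1}$ is not hit, the penalty of stage $i$ is at least $50N>7+9N$. So stage $i$ is inactive near the query.

**Lemma B.3.** Suppose that every $\|Z_i\|$ lies in $[0.9,1.1]$. Then $f$ is $G/2$-Lipschitz in $\|\cdot\|_{\rm sp}$ and has gap at most $\Delta$. Every $(\delta,\epsilon)$-stationary point hits $a_N$.

*Proof.* At an active stage $i\le N$, the $X$-gradient of $h$ is $\nabla\varphi_{Z_i}$ times a factor in $[1,41]$. So the $X$-gradient always has norm at most $66$. The gradients in the columns $v_j$ have norms summing to at most $2\Lambda+1$. The spectral Lipschitz constant of $f$ is therefore at most
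$$
\gamma(66\sqrt q+2\Lambda+1)\le69\gamma\sqrt q\le G/2.
$$
Also $h(0)\le-9$ and $h\ge-14-9N$, so the gap is at most $14N\gamma R\le\Delta$.

Now fix a center with $\rho_N\ge1/2$. In its $\delta$-ball, $X$ moves by at most $\kappa$ and each $v_j$ moves by at most $\kappa/\Lambda$. By (6), at any point with active stage $i$,
$$
\rho_j\ge\tfrac14+\tfrac2\Lambda\qquad(i\le j\le N), \tag{7}
$$
since otherwise stage $j+1$ would be smaller.

Call a point *penalized* if its active stage $i$ has $\rho_{i-1}>1/4$, or if some $\|v_j\|>2$. Otherwise call it *free*. All free points of the ball have the same active stage $i^*$. Indeed, if two of them had stages $i<i'$, then (7) would make $\rho_{i'-1}$ differ by at least $2/\Lambda$ between them. Also $i^*\le N$, because $\rho_N>1/4$ throughout the ball.

Let $e_j$ be the direction of $v_j-a_j$ at the center, placed in column $j$, with $e_j=0$ if $v_j=a_j$. Almost everywhere, every term of $\nabla_{v_j}h$ is a nonnegative multiple of one of two unit vectors:

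- $\nabla\rho_j$, at a point with $\rho_j>1/4$ (for the gate term this uses (7));
- $\nabla\|v_j\|$, at a point with $\|v_j\|>2$.

Where $\rho_j>1/4$, the vector $\nabla\rho_j$ is within $8\kappa$ of $e_j$. Where $\|v_j\|>2$, we have $\rho_j>1$, and $\nabla\|v_j\|$ makes an angle of at most $30^\circ$ with $\nabla\rho_j$. So both unit vectors have inner product at least $1/2$ with $e_j$.

Apply Lemma B.1 to $Z_{i^*}$ at the center. Let $e_X$ be the resulting vector in case (b), and let $e_X=0$ in case (a). Put
$$
E=e_X+e_{i^*}+\frac1N\sum_je_j,
$$
omitting the first two terms if there are no free points. Then $\|E\|\le3$. Almost everywhere in the ball, one of the following holds.

- At a penalized point, $\langle\nabla h,E\rangle\ge\Lambda/(2N)-66=34$.
- At a free point in case (b), the $X$ block contributes at least $1/44$, and the other terms are nonnegative.
- At a free point in case (a), $\chi_{Z_{i^*}}=1$ and $\rho_{i^*}\le3$. The gradient then contains $\nabla\rho_{i^*}$, which contributes at least $1/2$.

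So the center is not stationary. ∎

### B.3 The One-Column Instance

This instance is used for part 2. That part is the lower bound of Cutkosky et al. (2023), which we prove here in our model for completeness. Set
$$
R=\delta/\kappa,\qquad N=\lfloor\Delta/(3\gamma R)\rfloor\asymp\Delta/(\delta\epsilon),\qquad D=\lfloor m/N\rfloor.
$$
The hypotheses give $D\ge\sigma^2/\epsilon^2\ge N$. Take disjoint blocks $X_1,\dots,X_N\in\mathbb R^D$ of the first column. Draw independent $Z_i\sim\mathcal N(0,I_D/D)$, ordered by index. With $\chi_0=1$ and $\chi_i=\chi_{Z_i}(X_i)$, define
$$
h=\sum_{i=1}^N\Big[\tfrac12\|X_i\|-\chi_{i-1}\big(c_{Z_i}(X_i)+2\big)\Big].
$$
The oracle adds noise $\mathcal N(0,\frac{\sigma^2}{2D}I_D)$ to the last block $i\le N$ for which $\chi_{i-1}>0$.

Suppose that every $\|Z_i\|$ lies in $[0.9,1.1]$. Each block of $\nabla h$ has norm at most $50$. So $f$ has Lipschitz constant at most $50\gamma\sqrt N\le G/2$, using $\epsilon\le cG^2\delta/\Delta$. Its gap is at most $3N\gamma R\le\Delta$.

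Suppose that a point does not hit $Z_N$, and let $i$ be the first index with $\varphi_{Z_i}(X_i)\ge-1/4$. By Lemma B.1(a), $\chi_{i-1}=1$ on the $\delta$-ball. There $\nabla_{X_i}h$ equals $\nabla\varphi_{Z_i}$ times a factor of at least $1$. By Lemma B.1(b), the point is not stationary.

### B.4 Proof of Theorem 5.6

Consider either instance, and write $V_1,V_2,\dots$ for its hidden vectors in order. Let $T_j$ be the first round that hits $V_j$. We put $T_0=0$ and regard $V_0$ as always hit. The definitions give two properties, for all values of the hidden vectors.

**(P1)** If a query hits neither $V_{j-1}$ nor $V_j$, its answer can be generated without knowing $V_j$.

Indeed, every term that contains $V_j$ is then inactive, or vanishes near the query because of a gate.

**(P2)** Suppose that a query hits neither $Z_i$ nor any later vector. Then its answer can be generated from the other hidden vectors and one round of the game in Lemma B.2 for $Z_i$.

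Indeed, the inner product of $Z_i$ with its block determines the loss and all active pieces. The gradient of $f$ is then a known vector plus $\alpha\gamma Z_i$, with a known $\alpha\in[-1,0]$. Whenever $\alpha\ne0$, the noise lies in the block of $Z_i$.

Define $t_*$ by (5). In part 1 use the given $p$, and in part 2 use $p=D$. In part 3 use $p=rq$, because $P^\top g_\ell$ makes at most $rq$ linear measurements of the $X$ block. In every case $t_*\ge2$, since $D$ and $\sigma^2/\epsilon^2$ are large. Let $\bar T=\lfloor Nt_*/2\rfloor$.

*The vectors are hit in order.* Fix $j$, and simulate the algorithm while answering as in (P1). The simulated queries are independent of $V_j$. They agree with the true queries up to and including round $\min\{T_{j-1},T_j\}$.

A query independent of $Z_i$ hits it with probability at most $e^{-D/8}$. A query independent of $a_i$ hits it with probability at most $e^{-m/8}$, because a hit requires $\langle a_i,v_i\rangle>\frac12\|v_i\|$.

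Let $\mathcal O$ be the event that $T_{j-1}<T_j$ for every $j$ with $T_j\le\bar T$. Put $D'=\min\{D,m\}$. In both instances $D'\gtrsim G^2/\epsilon^2$ and $N\bar T\le D'^3$. A union bound gives
$$
\Pr(\mathcal O^c)\le2N\bar Te^{-D'/8}\le0.01.
$$

*Most Gaussian directions are slow.* Call $V_j=Z_i$ *fast* if $\mathcal O$ holds, $T_j\le\bar T$, and $T_j<T_{j-1}+t_*$. Give a player all the other hidden vectors. The player simulates the algorithm by (P1) before round $T_{j-1}$, and by (P2) for the next $t_*$ rounds. If $Z_i$ is fast, this simulation is exact until it hits $Z_i$. By Lemma B.2, $Z_i$ is fast with probability at most $0.01$.

By Markov's inequality, at least $N/2$ directions are fast with probability at most $0.02$. Suppose that $\mathcal O$ holds and fewer than $N/2$ directions are fast. Hitting the last hidden vector by round $\bar T$ would then require more than $Nt_*/2\ge\bar T$ rounds, which is impossible. So the last vector is hit by round $\bar T$ with probability at most $0.03$.

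*Conclusion.* By Gaussian concentration, all $\|Z_i\|$ lie in $[0.9,1.1]$ with probability at least $0.99$. Hence some fixed choice of hidden vectors has this property and makes the probability of hitting the last vector at most $1/10$. By Sections B.2 and B.3, this instance is admissible, and every stationary point hits the last vector.

It remains to evaluate $\bar T$. For the high-rank instance,
$$
\bar T\gtrsim\frac{\Delta}{G\delta}\cdot\frac{mG^2}{\epsilon^2}\cdot\min\Big\{1,\frac{\sigma^2}{p\,\epsilon^2}\Big\},
$$
which is part 1. With $p=rq$ and $q\epsilon^2\le G^2\le\sigma^2$, the minimum is at least $1/r$, which gives part 3. For the one-column instance, $D\ge\sigma^2/\epsilon^2$ gives $t_*\gtrsim\sigma^2/\epsilon^2$. Hence $\bar T\gtrsim\Delta\sigma^2/(\delta\epsilon^3)$, which is part 2. ∎
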